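# When Can Spectral Embeddings of Correlation Networks Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ noisy time series of length $T$ share a few frequencies, the adjacency spectral embedding (ASE) of their correlation network estimates their normalized Fourier coefficients. We show that the threshold for doing better from the network alone is $n\asymp\gamma T$, where $\gamma$ is the signal-to-noise ratio. We assume a fixed number of frequencies (at least two), i.i.d. coefficient vectors, $\gamma\gg\log T$, $n\gg T/\gamma$, and polynomial growth of the parameters.

For coefficients with a smooth rotation-invariant law on an annulus and $n\ll\gamma T$, the row-normalized ASE is optimal to within a factor $1+o(1)$, in both the $(2,\infty)$-norm and the root mean square norm. This holds for all nondegenerate subgaussian noise with independent rows, even against estimators that are told the entire noise matrix.

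For Gaussian coefficients, nonresonant frequencies and symmetric i.i.d. noise with all moments finite, we find the exact limit of the optimal (capped) mean squared error as a function of $n/(\gamma T)$. It falls from the error of the ASE to the Fisher information bound for the raw time series. For the annular coefficient laws and finitely supported symmetric i.i.d. noise, the optimal root mean square rate is $(n+\gamma T)^{-1/2}$ up to $n=\gamma T^2$. The estimators that beat the ASE use the noise law and take exponential time.

## 1 Introduction

In neuroscience, finance and ecology, a collection of time series is often reduced to its matrix of pairwise correlations, which is then analyzed as a weighted network. A standard next step is the adjacency spectral embedding (ASE; Sussman et al., 2012). Levin (2026) justified this practice. If the underlying signals are spanned by a few Fourier basis elements, their normalized coefficients serve as latent positions, and the ASE recovers them under subgaussian noise.

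That paper conjectures that its error bound is nearly minimax optimal. It also reports that the ASE performs about equally well under Gaussian and Laplacian noise. In other low-rank problems, such insensitivity indicates wasted information: transforming the data entrywise divides the squared error by the Fisher information of the standardized noise, which is two in the Laplacian case (Montanari et al., 2018). For a correlation network the matter is less clear. The network is unchanged by a common rotation of all the centered series, so it does not display the entries that one would want to transform.

We therefore study optimality for each noise distribution separately, at the level of constants. Theorem 1 shows that when $n\ll\gamma T$, the row-normalized ASE cannot be improved even with complete knowledge of the noise. Theorem 2 shows that this barrier lifts at $n\asymp\gamma T$, and gives the optimal risk throughout the transition. Theorem 3 shows that beyond the transition the improvement can be polynomial, and can match the lower bound in Theorem 1.

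**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius and maximum row norms. Row $i$ of $B$, viewed as a column vector, is $B_i$. The orthogonal group is $\mathbb O_d$, and $B^{\circ j}$ is an entrywise power. Scalar functions act entrywise on vectors. We put $\phi(a)=a/|a|$ and $\phi(0)=0$, and apply $\phi$ to matrices row by row. Constants $c,C>0$ may depend on the fixed distributions and constants of the model. "With high probability" means with probability tending to one.

## 2 Model Setup and Main Results

Let $0<\omega_1<\dots<\omega_{d_0}<T/2$ be integers and put $d=2d_0$. Let $V\in\mathbb R^{T\times d}$ have the orthonormal columns $\sqrt{2/T}\cos(2\pi\omega_jt/T)$ and $\sqrt{2/T}\sin(2\pi\omega_jt/T)$. The time series at vertex $i$ is

$$Z_i=Va_i^\star+N_i,\qquad a_i^\star=su_i,\qquad s=\sqrt{\gamma T}.$$

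Here $u_1,\dots,u_n$ are i.i.d. from a fixed law $F$ on $\mathbb R^d$, independently of the noise $N\in\mathbb R^{n\times T}$. The $i$-th signal thus has power $\gamma|u_i|^2$.

With $M=I-\mathbf 1\mathbf 1^\top/T$, the observed network is

$$R=\tilde Z\tilde Z^\top,\qquad \tilde Z=\phi(ZM).$$

The noiseless network is $X^\star X^{\star\top}$, where $X^\star$ has rows $x_i=\phi(u_i)$. Up to rotation, this is the target in Levin (2026). We measure error by

$$\ell_\infty(Y,X)=\min_{W\in\mathbb O_d}\|YW-X\|_{2,\infty},\qquad \ell_2(Y,X)=\min_{W\in\mathbb O_d}n^{-1/2}\|YW-X\|_F .$$

Since $X^\star$ has unit rows, our benchmark is the row-normalized embedding $\hat X_0=\phi(\operatorname{ASE}(R,d))$. Competing estimators may be randomized.

**Assumption 1.** The dimension $d\ge4$ is fixed and $T\to\infty$. Further, $\log T=o(\gamma)$ and $T=o(\gamma n)$, and for some constant $C_0$ we have $\gamma\le T^{C_0}$ and $T^{1/C_0}\le n\le T^{C_0}$.

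### 2.1 A barrier for every noise distribution

Put $\bar V=[V,\mathbf 1/\sqrt T]$ and $P=I-\bar V\bar V^\top$. The noise at the signal frequencies is $\xi_i=V^\top N_i$, and the noisy coefficients are $a_i=a_i^\star+\xi_i$. Stack these vectors as the rows of $\Xi$ and $A=A^\star+\Xi$. The network is a function of

$$ZMZ^\top=AA^\top+NPN^\top.\tag{1}$$

Suppose that we were told $N$. We would like to subtract $\Xi$ from $A$, but (1) gives $A$ only up to rotation, so we do not know in which orientation to subtract it. For example, the coefficient matrices $A^\star$ and $-(A^\star+2\Xi)$ produce the same network under the same noise. Up to sign, the embedding $\phi(A)$ lies nearly midway between their latent positions.

**Assumption 2.** The law $F$ has a rotation-invariant density $\pi$ supported on $\{1\le|u|\le2\}$, with $\sqrt\pi\in C^1(\mathbb R^d)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and allow estimators $\hat X$ to depend on $R$, $V$ and $N$.*

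*(a) Let the rows of $N$ be independent, mean-zero, $1$-subgaussian vectors, with $\min_i\mathbb E|\xi_i|^2$ bounded away from zero. If $n=o(\gamma T)$, then for $\ell\in\{\ell_2,\ell_\infty\}$,*

$$\inf_{\hat X}\mathbb E\,\ell(\hat X,X^\star)=(1-o(1))\,\mathbb E\,\ell(\hat X_0,X^\star).$$

*(b) For all large $T$, every deterministic matrix $N$ and every $\hat X$, with probability at least $c$,*

$$\ell_2(\hat X,X^\star)\ge \frac{c}{\sqrt n}\min\Big\{\frac{\|\Xi\|_F}{\sqrt{\gamma T}},\,1\Big\}.$$

Part (a) permits arbitrary dependence within each row of $N$, as Levin (2026) does. The conditions $n=O(T)$ and $\log T=o(\gamma)$ in that paper imply $n=o(\gamma T)$. By conditioning, part (b) applies to any noise independent of the signal, with no tail or dependence assumptions.

### 2.2 The exact risk across the transition

To see where the barrier lifts, we specialize to white noise and allow more general coefficients.

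**Assumption 3.** The entries of $N$ are i.i.d. from a fixed symmetric law $\mu$ with variance one and all moments finite. The law $F$ has all moments finite, $\mathbb E|u|^{-2}<\infty$ and $\mathbb Euu^\top\succ0$.

Let $\mathcal I=\int (p')^2/p$ if $\mu$ has an absolutely continuous density $p$, and let $\mathcal I=\infty$ otherwise. Put $\beta=1-1/\mathcal I$. Then $\beta\in[0,1]$, and $\beta=0$ only for Gaussian noise. Define the relative loss

$$\mathcal L(\hat X)=\min\Big\{\frac{\ell_2(\hat X,X^\star)^2}{v},\,4\Big\},\qquad v=\frac{(d-1)\,\mathbb E|u|^{-2}}{\gamma T}.$$

The cap keeps rare events from contributing to the expectation. Our lower bounds hold a fortiori without it.

The optimal risk is governed by the problem of estimating one orthogonal matrix in Gaussian noise. Let $\mathsf G$ be a $d\times d$ matrix of independent standard normals. With integrals taken against Haar measure on $\mathbb O_d$, define

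$$\Psi(Y)=\frac{\int Qe^{\langle Q,Y\rangle}\,dQ}{\int e^{\langle Q,Y\rangle}\,dQ},\qquad q_d(t)=\frac1d\,\mathbb E\big\|\Psi(td\,I+\sqrt{td}\,\mathsf G)\big\|_F^2,\qquad q_d(\infty)=1.$$

We have $\Psi(W_1YW_2)=W_1\Psi(Y)W_2$ for $W_1,W_2\in\mathbb O_d$. Hence, for Haar-distributed $Q$, Bayes' rule gives

$$1-q_d(t)=\frac1d\mathbb E\big\|Q-\mathbb E[Q\mid\sqrt{td}\,Q+\mathsf G]\big\|_F^2=\frac1d\mathbb E\big\|I-\Psi(td\,I+\sqrt{td}\,\mathsf G)\big\|_F^2.\tag{2}$$

The function $q_d$ is continuous, with $q_d(0)=0$. For finite $t$ we have $t/(1+t)\le q_d(t)<1$, by comparison with the best linear estimator and because the posterior is not a point mass. Set

$$r(\tau)=1-\beta\,q_d(\beta\tau),$$

with $r\equiv1$ when $\beta=0$.

Call the frequencies *nonresonant* if, for each $j$, the only solution of $\omega+\omega'\equiv2\omega_j\pmod T$ with $\omega,\omega'\in\{0,\pm\omega_1,\dots,\pm\omega_{d_0}\}$ is $\omega=\omega'=\omega_j$. Uniformly random frequencies are nonresonant with probability $1-O(1/T)$.

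**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, that $\mathbb Euu^\top=I/d$, and that $n/(\gamma T)\to\tau\in[0,\infty]$.*

*(a) $\mathcal L(\hat X_0)\to1$ in probability.*

*(b) If $F=\mathcal N(0,I/d)$, every estimator based on $(R,V)$ has $\liminf\mathbb E\mathcal L\ge r(\tau)$.*

*(c) If the frequencies are nonresonant, then for each $\varepsilon>0$ some estimator based on $R$ has $\limsup\mathbb E\mathcal L\le r(\tau)+\varepsilon$. It uses $T,d,\gamma$ and $\mu$, but neither $F$ nor $V$.*

*(d) If $F=\mathcal N(0,I/d)$, the infimum of $\mathbb E\mathcal L$ over estimators based on $(Z,V)$ tends to $1/\mathcal I=r(\infty)$.*

For nonresonant frequencies, then, $r(\tau)$ is the exact limiting optimal risk under Gaussian coefficients, and these are least favorable among the laws in the theorem. In that setting, for every non-Gaussian $\mu$, the normalized ASE is asymptotically optimal if and only if $\tau=0$. The network attains the limiting risk of the time series if and only if $\tau=\infty$.

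The estimator in part (c) has two stages. It first applies independent component analysis (ICA) to the part of $R$ that the ASE discards. This recovers the time axis, up to order and signs, and yields a nonlinear prediction of each $\xi_i$. It then orients these predictions by regressing the embedding on them. The coefficients, of size $\sqrt{\gamma T}$, act as noise in this regression, which is why about $\gamma T$ vertices are needed.

When $\mathcal I=\infty$, the limit $r(\infty)$ is zero, and the rate itself can improve.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, that $\mu$ has finite support, and that $n\le\gamma T^2$. Some estimator based on $R$, using $T,d,\gamma$ and $\mu$, satisfies*

$$\ell_2(\hat X,X^\star)=O_P\big((n+\gamma T)^{-1/2}\big).$$

*For large $T$, every estimator based on $(R,V,N)$ has $\ell_2(\hat X,X^\star)\ge c(n+\gamma T)^{-1/2}$ with probability at least $c$.*

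### 2.3 Relation to earlier work

Apart from Levin (2026), the closest upper bounds come from heteroscedastic PCA, which studies spectral estimators computed from a Gram matrix (Zhang et al., 2022; Abbe et al., 2022; Agterberg et al., 2022; Zhou and Chen, 2025). Yan and Levin (2023) prove minimax rates for latent positions when edges are independent. These results do not determine what can be gained from a Gram matrix under a given non-Gaussian noise law.

The role of Fisher information in low-rank estimation is known when the noisy matrix itself is observed (Perry et al., 2018; Montanari et al., 2018). Theorem 2(d) is a version of that fact, included as a benchmark. In networks with independent edges, the ASE can be improved by a likelihood step (Xie and Xu, 2023) or by transforming edge weights (Gallagher et al., 2024). Theorem 1(a) rules out any such first-order gain in its regime.

Bubeck and Ganguly (2018) show that the off-diagonal part of a pure-noise Gram matrix forgets a log-concave entry law when $T\gg n^3$, up to logarithms. Our lower bounds come from an exact symmetry, and they hold even when $n\gg T$.

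Our lower bounds use Le Cam's two-point method and the Cramér–Rao argument. In the upper bound, the robust estimation of moments on a net follows Auddy and Yuan (2023), and the refinement is a FastICA-type step (Hyvärinen, 1999). Sample splitting and the removal of first-order nuisance effects are standard semiparametric devices (Chernozhukov et al., 2018). To our knowledge, the orientation barrier, the threshold $n\asymp\gamma T$ and the risk formula $r$ are new.

## 3 Examples

The following are consequences of the theorems. We report no simulations.

**Laplacian noise.** Here $\mathcal I=2$, so

$$r(\tau)=1-\tfrac12q_d(\tau/2)\le1-\frac{\tau}{2(2+\tau)}.$$

In the setting of Theorem 2 with Gaussian coefficients and $n\asymp T$, reducing the time series to their correlation network doubles the best attainable limiting risk. The normalized ASE loses nothing further. If $n\gg\gamma T$, the reduction costs nothing to first order, and the whole factor of two is due to the ASE.

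**Random signs.** Let $\mu$ be uniform on $\{\pm1\}$. Given $Z$ and $V$, rounding the entries of $ZP$ recovers $N$, and hence $X^\star$, exactly with high probability. In the setting of Theorem 3, the best error from the network has order $(n+\gamma T)^{-1/2}$. At $n\asymp\gamma T^2$ this is smaller than the error of the normalized ASE by a factor of order $\sqrt T$.

## 4 Discussion and Conclusion

Orthogonal non-identifiability is usually harmless, because the loss ignores rotations. In a correlation network it has a statistical cost. It hides the orientation of the signal relative to the noise, and so prevents us from subtracting noise that we can predict or even observe.

Several questions remain. Our lower bounds use the fact that the signal powers vary and are unknown. Our improvements on the ASE are proved only in root mean square error, for a known symmetric noise law. The ICA step searches an exponentially large net, and the low-degree bounds of Auddy and Yuan (2023) suggest that a fast substitute may require $n\gtrsim T^2$. Finally, we have not treated bounded $\gamma$ or growing $d$.

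## Appendix A. Controlling the Signal Subspace

Assumption 1 is in force throughout the appendices. The derivative of $\phi$ at $a\neq0$ is $J(a)=(I-\phi(a)\phi(a)^\top)/|a|$. With $t=|b|/|a|$,

$$|\phi(a+b)-\phi(a)|\le2t,\qquad|\phi(a+b)-\phi(a)-J(a)b|\le C\min(t,t^2).\tag{3}$$

**Lemma 1.** *Under Assumption 3, let $w_i=w(N_i)\ge0$ have bounded fourth moments. Suppose that $|\Delta_i|\le w_i+\epsilon_i$, where $n^{-1}\sum_i\epsilon_i^2/|u_i|^2=o_P(1)$. Then*

$$\frac1n\sum_i\big|s\{\phi(a_i^\star+\Delta_i)-x_i\}-J(u_i)\Delta_i\big|^2=o_P(1).$$

*Proof.* By (3), the $i$-th norm is at most $C\chi(|\Delta_i|/|u_i|)$, where $\chi(t)=t\min(1,t/s)$ is increasing and $2$-Lipschitz. The variables $w_i^2/|u_i|^2$ are uniformly integrable, so $\mathbb E\chi(w_i/|u_i|)^2\to0$. ∎

The same uniform integrability justifies the laws of large numbers used below.

Let $\hat V$ contain the top $d$ right singular vectors of $k$ rows of $\tilde Z$, and put $\theta=\|P\hat V\|$. On the events used below, $\hat V^\top\mathbf 1=0$, so $\theta$ is the sine of the largest principal angle between $\hat V$ and $V$. In the analysis we rotate $\hat V$ so that $\|\hat V^\top V-I\|\le\theta^2$ and $\|\hat V-V\|\le2\theta$. For every vertex,

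$$|\hat V^\top Z_i-a_i|\le\theta^2|a_i|+\theta|N_i|.\tag{4}$$

When $k=n$, we have $\hat X_0=\phi(Z\hat V)$ up to rotation.

**Lemma 2.** *(i) Under the hypotheses of Theorem 1(a), $\mathbb E\ell_\infty(\hat X_0,\phi(A))=o(1/s)$.*

*(ii) Under Assumption 3, if $k\to\infty$, then $s\theta=O_P(\sqrt{T/k}+1/s)$.*

*Proof.* Let $S=k^{-1}\sum_i\tilde Z_i\tilde Z_i^\top$. By (3), $|\tilde Z_i-Vx_i|\le2|N_i|/(s|u_i|)$. Thus $S$ is within $O_P(\gamma^{-1/2})$ of $V(k^{-1}\sum_ix_ix_i^\top)V^\top$. Multiplying the eigenvector equation for $\hat V$ by $P$ gives

$$\theta\,(\lambda_d(S)-\|PSP\|)\le\|PSV\|.$$

With high probability, therefore,

$$\theta\le C\|PSV\|,\qquad PSV=\frac1k\sum_iPN_iz_i^\top,\qquad z_i=\frac{a_i}{|MZ_i|^2}.\tag{5}$$

Each summand has Frobenius norm at most $|P\tilde Z_i|\le\min\{1,2|N_i|/(s|u_i|)\}$. Hence $\mathbb E\|PSV-\mathbb EPSV\|_F^2\le C/(k\gamma)$. It remains to bound the mean.

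(i) Outside an event of probability at most $ne^{-T}+Ce^{-cn}=o(1/s)$, all $|N_i|^2\le CT$ and $X^{\star\top}X^\star\succeq nI/(2d)$. Then (5) holds, $\theta\le C\gamma^{-1/2}$, and all $|a_i|\ge s/2$.

Whenever $|N_i|^2\le CT$ we have $|z_i|\le2/s$. Testing against unit vectors therefore gives $\|\mathbb EPN_iz_i^\top\|\le C/s$. By (3) and (4),

$$\mathbb E\ell_\infty(\hat X_0,\phi(A))\le C\gamma^{-1/2}\big((n\gamma)^{-1/2}+1/s\big)+o(1/s)=o(1/s).$$

(ii) Drop the index $i$, condition on $u$, and let $z^0=a^\star/(|a^\star|^2+T)$. Then $\mathbb E[PNz^{0\top}\mid u]=0$. The event $\{|PN|^2\ge T/2,\ |N|^2\le2T\}$ fails with probability smaller than any power of $1/T$. On this event $|MZ|^2=|a|^2+|PN|^2\ge(|a^\star|^2+T)/10$, and subtraction gives

$$|z-z^0|\le\frac{C}{|a^\star|^2}\Big(|\xi|+\frac{\big||PN|^2-T\big|}{\sqrt T}\Big).$$

The bracket is bounded in $L^2$. Conditional Cauchy–Schwarz gives $\|\mathbb EPNz^\top\|\le Cs^{-2}\mathbb E|u|^{-2}$. Thus $\theta=O_P((k\gamma)^{-1/2}+s^{-2})$. ∎

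## Appendix B. Rotating the Signal Against the Noise

Fix $N$. Let $\|\cdot\|_\circ$ be either $\|\cdot\|_{2,\infty}$ or $n^{-1/2}\|\cdot\|_F$, and let $\ell$ be the corresponding loss. For deterministic $D\in\mathbb R^{n\times d}$, let $\mathcal JD$ have rows $J(a_i^\star)D_i$. Define

$$\Upsilon(D)=\mathbb E\min_{K=-K^\top}\|\mathcal JD-X^\star K\|_\circ,\qquad \epsilon(D)=\frac{\|D\|_\circ}{s}\Big(\frac{\|D\|_F}{s}+e^{-cn}\Big).$$

**Lemma 3.** *Under Assumption 2, the following hold for large $n$.*

*(i) $\Upsilon(D)\ge c\|D\|_\circ/s$.*

*(ii) $|\mathbb E\ell(\phi(A^\star+D),X^\star)-\Upsilon(D)|\le C\epsilon(D)$.*

*(iii) If $D=\Xi(I-Q^\top)$ with $Q\in\mathbb O_d$, every estimator based on $(R,V,N)$ satisfies*

$$2\,\mathbb E\min\{\ell(\hat X,X^\star),\,2\|D\|_\circ/s\}\ge\Upsilon(D)-C\epsilon(D).$$

*Proof.* Write $X=X^\star$ and $[\Delta]=\min_{K=-K^\top}\|\Delta-XK\|_\circ$. The event $\mathcal G=\{X^\top X\succeq nI/(2d)\}$ has probability at least $1-Ce^{-cn}$. On it, $c\|K\|\le\|XK\|_\circ\le\|K\|$ for every $d\times d$ matrix $K$.

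(i) The minimizing $K$ satisfies $\|X^\top\Delta-X^\top XK\|\le n[\Delta]$. On $\mathcal G$, it follows that

$$\|\Delta\|_\circ\le[\Delta]+\|K\|\le C\big([\Delta]+\|X^\top\Delta\|/n\big).$$

Take $\Delta=\mathcal JD$, so that always $\|\Delta\|_\circ\le\|D\|_\circ/s$. Rotation invariance gives $\mathbb E\Delta=(1-1/d)\mathbb E|u|^{-1}D/s$, and Jensen's inequality gives $\mathbb E\|\Delta\|_\circ\ge c\|D\|_\circ/s$.

The summands of $X^\top\Delta$ are independent and odd in $u_i$. Hence $\mathbb E\|X^\top\Delta\|\le\|D\|_F/s\le\sqrt n\|D\|_\circ/s$. Taking expectations in the display proves (i).

(ii) We have $\ell(X+\Delta,X)=\min_W\|\Delta-X(W-I)\|_\circ$. On $\mathcal G$, the minimizers here and in $[\Delta]$ satisfy $\|W-I\|,\|K\|\le C\|\Delta\|_\circ$.

The symmetric part of $W-I$ is $-\frac12(W-I)^\top(W-I)$. Conversely, $e^K$ is orthogonal and $\|e^K-I-K\|\le\|K\|^2/2$. Thus $|\ell(X+\Delta,X)-[\Delta]|\le C\|\Delta\|_\circ^2$.

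Apply this to $\Delta=\phi(A^\star+D)-X$. By (3), $\|\Delta\|_\circ\le2\|D\|_\circ/s$ and $\|\Delta-\mathcal JD\|_\circ\le C\|D\|_\circ\|D\|_F/s^2$. Off $\mathcal G$, both quantities being compared are at most $2\|D\|_\circ/s$.

(iii) Let $A'=(A^\star+D)Q$. Then $A'+\Xi=AQ$, so $A'$ and $A^\star$ produce the same network by (1).

By rotation invariance, $A'$ has the law of $A^\star+DQ$. Translating $\pi$ by $b$ gives squared Hellinger distance at most $|b|^2\int|\nabla\sqrt\pi|^2$. Squared Hellinger distance is subadditive over products, so the laws of $A'$ and $A^\star$ are within $C\|D\|_F/s$ in total variation.

Let $L(\cdot)$ be the loss of the estimator as a function of the coefficient matrix, capped at $2\|D\|_\circ/s$. The triangle inequality and (3) give

$$L(A^\star)+L(A')\ge\ell(\phi(A^\star+D),X^\star).$$

The total variation bound gives $\mathbb EL(A')\le\mathbb EL(A^\star)+C\epsilon(D)$. Now apply (ii). ∎

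## Appendix C. Bounding the Bayes Risk

Let $Q$ be Haar-distributed on $\mathbb O_d$ and independent of the data. Put

$$\tilde a_i=Q^\top a_i,\qquad N_i^\perp=(I-VV^\top)N_i,\qquad\mathcal O=(\tilde a_i,N_i^\perp)_{i\le n}.$$

We treat $V$ as known. Then $\mathcal O$ determines $R$, by (1), and $(\mathcal O,Q)$ determines $Z$.

**Lemma 4.** *Under the hypotheses of Theorem 2, let $F=\mathcal N(0,I/d)$. Estimators based on $\mathcal O$ have $\liminf\mathbb E\mathcal L\ge r(\tau)$. Estimators based on $(\mathcal O,Q)$ have $\liminf\mathbb E\mathcal L\ge1-\beta$.*

*Proof.* We first consider $\mathcal O$, with $\tau<\infty$.

*Step 1: removing the alignment.* Put $\bar X=\phi(AQ)$ and $\mathcal E=(\bar X-X^\star Q)/\sqrt{nv}$. By Lemma 1 and the law of large numbers, $\|\mathcal E\|_F\to1$ and $\bar X^\top\mathcal E/\sqrt n\to0$ in probability. By (3), $|\sqrt n\mathcal E_i|\le C|\xi_i|/|u_i|$, so $n|\mathcal E_1|^2$ and $\|\mathcal E\|_F^2$ are uniformly integrable.

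Rotate the estimator to best match $\bar X$, and put $\Delta=(\bar X-\hat X)/\sqrt{nv}$. Let $W$ optimally align $\hat X$ with $X^\star Q$. On $\{\mathcal L<4\}$, the triangle inequality gives $\|\Delta\|_F=O_P(1)$ and $\|\bar X(W-I)\|_F=O_P(\sqrt{nv})$. Thus $W=I+o_P(1)$ there.

Let $\Pi$ project onto the orthogonal complement of the column space of $\bar X$. On the same event,

$$\sqrt{\mathcal L}\ge\|\Pi(\mathcal E-\Delta W)\|_F=\|\mathcal E-\Pi\Delta\|_F-o_P(1).$$

Let $\Delta'$ be the projection of $\Pi\Delta$ onto the unit Frobenius ball. It depends only on $\mathcal O$ and the estimator. Since $\|\mathcal E\|_F\to1$, the bound $\|\mathcal E-\Delta'\|_F\le\sqrt{\mathcal L}+o_P(1)$ holds both on $\{\mathcal L<4\}$ and on $\{\mathcal L=4\}$. Uniform integrability and exchangeability now give

$$\mathbb E\mathcal L\ge1-\mathbb E\big|\mathbb E[\sqrt n\mathcal E_1\mid\mathcal O]\big|^2-o(1).\tag{6}$$

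*Step 2: the predictable part of the noise.* Let $m_i=\mathbb E[\xi_i\mid N_i^\perp]$. We claim that

$$\mathbb Em_im_i^\top\preceq\beta I.\tag{7}$$

This is immediate if $\mathcal I=\infty$. Otherwise let $S_i=V^\top(-p'/p)(N_i)$. Translating $N_i$ along the columns of $V$ does not change $N_i^\perp$, so $\mathbb E[S_i\mid N_i^\perp]=0$. Also $\mathbb ES_i\xi_i^\top=I$ and $\mathbb ES_iS_i^\top=\mathcal I\cdot I$. For a unit vector $b$,

$$1=\big(\mathbb E\langle b,S_i\rangle\langle b,\xi_i-m_i\rangle\big)^2\le\mathcal I\,\big(1-\mathbb E\langle b,m_i\rangle^2\big),$$

which proves (7).

*Step 3: a simpler model.* Replace $a_1$ by $a_1^\star$, and replace $a_j$ by $a_j^\star+m_j$ for $j\ge2$. We claim that this changes the joint law of $(Q,N_1,(N_j^\perp)_{j\ge2},A)$ by $o(1)$ in total variation.

Write $\sigma^2=s^2/d$. The change in row one costs Kullback–Leibler divergence $d/(2\sigma^2)\to0$. For the other rows let $e_j=\xi_j-m_j$ and $\hat e_j=e_j1\{|e_j|\le\sigma\}$. These agree for all $j$ except with probability $O(n/\sigma^4)=o(1)$.

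Condition on $N_j^\perp$. Then $\mathbb Ee_j=0$, so $|\mathbb E\hat e_j|\le\mathbb E|e_j|^2/\sigma$. With $\hat e_j'$ a conditionally independent copy, the $\chi^2$-divergence of $a_j^\star+\hat e_j$ from $a_j^\star$ is

$$\mathbb Ee^{\langle\hat e_j,\hat e_j'\rangle/\sigma^2}-1\le\frac{|\mathbb E\hat e_j|^2}{\sigma^2}+\frac{(\mathbb E|e_j|^2)^2}{\sigma^4}\le\frac{2\,\mathbb E|e_j|^4}{\sigma^4}.$$

Averaging and summing bounds the total Kullback–Leibler divergence of these rows by $O(n/\sigma^4)$. Pinsker's inequality proves the claim.

Let $Y=J(\tilde a_1)Q^\top\xi_1/\sqrt v$. In the original model, $\sqrt n\mathcal E_1-Y=o_P(1)$ by (3). Let $Y^L$ be the projection of $Y$ onto the ball of radius $L$. The identity

$$\mathbb E\big|\mathbb E[Y^L\mid\mathcal O]\big|^2=\sup_{|g|\le L}\mathbb E\big[2\langle g(\mathcal O),Y^L\rangle-|g(\mathcal O)|^2\big]$$

shows that this quantity differs by $o(1)$ between the two models. The variable $n|\mathcal E_1|^2$ is uniformly integrable in the original model, and $|Y|^2$ is uniformly integrable in the simpler one. Letting $L\to\infty$ after $T\to\infty$, we may therefore evaluate the conditional expectation term in (6) using $Y$ in the simpler model.

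*Step 4: evaluation.* In that model, $\tilde a_1$, $N_1$ and the collection consisting of $Q$ and the other rows are mutually independent. Thus

$$\mathbb E[Y\mid\mathcal O]=J(\tilde a_1)\bar Q^\top m_1/\sqrt v,$$

where $\bar Q$ is the posterior mean of $Q$ given the observations at vertices $2,\dots,n$. Since $\mathbb EJ(\tilde a_1)^2=vI/d$, (7) gives

$$\mathbb E|\mathbb E[Y\mid\mathcal O]|^2\le\frac\beta d\,\mathbb E\|\bar Q\|_F^2.$$

Let $\mathsf M$ have rows $m_2,\dots,m_n$. Given the $N_j^\perp$, those observations amount to $\mathsf MQ/\sigma$ plus standard Gaussian noise.

Fix $t>\beta\tau$. By (7) and the law of large numbers, $\|\mathsf M\|/\sigma\le\sqrt{td}$ with high probability. On that event, the observations can be simulated from $\sqrt{td}\,Q+\mathsf G$ by applying a contraction and adding independent Gaussian noise. Hence $\mathbb E\|\bar Q\|_F^2/d\le q_d(t)+o(1)$. Let $t\downarrow\beta\tau$ and use (6).

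If $Q$ is also observed, the other rows are irrelevant in (6). Only row one need be changed in Step 3, which requires no restriction on $\tau$, and $\bar Q=Q$. This gives the bound $1-\beta$. It also proves the first assertion when $\tau=\infty$. ∎

## Appendix D. Recovering the Time Axis

Throughout this appendix, Assumption 3 holds and $\mu$ is not Gaussian.

### D.1 The nonlinear transformation

We use an odd function $\eta$ with bounded first and second derivatives such that, for $x\sim\mu$,

$$\mathbb E\eta'(x)=0,\qquad\mathbb E\eta(x)^2=\mathbb Ex\eta(x)=\beta'>0.\tag{8}$$

We can make $\beta'$ arbitrarily close to $\beta$. Indeed, $\mathcal I$ is the supremum of $(\mathbb E\psi')^2/\mathbb E\psi^2$ over compactly supported $C^1$ functions with $\mathbb E\psi^2>0$ (Huber, 1981, Section 4.4). Taking odd parts, smoothing and rescaling gives odd $\psi\in C_c^\infty$ with $\mathbb E\psi'=1$ and $\mathbb E\psi^2\to1/\mathcal I$.

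These functions converge in $L^2(\mu)$ to $-p'/(\mathcal Ip)$, or to zero if $\mathcal I=\infty$, because the squared distance is $\mathbb E\psi^2-1/\mathcal I$. Thus $\mathbb Ex\psi(x)\to1/\mathcal I$. A scalar multiple of $x-\psi(x)$ then satisfies (8), with $\beta'\to\beta$.

If $\mu$ has finite support, we instead choose $\eta(x)=x$ and $\eta'(x)=0$ on the support. Then $\beta'=1$.

Our aim is to compute $h_i=\bar V^\top\eta(N_i)$ approximately from $R$.

### D.2 The procedure

Factor $R$ as the Gram matrix of $n$ vectors in $\mathbf 1^\perp\subset\mathbb R^T$, and apply an independent Haar orthogonal transformation of $\mathbf 1^\perp$. The result is $\tilde ZO$, with $O$ independent of the data. The steps below do not depend on this choice of coordinates, apart from arbitrary choices of nets, bases and minimizers. We may therefore take $O=I$ in the analysis.

Let $m\ge4$ be the first order above two at which $\mu$ has a nonzero cumulant $\kappa$. This order exists because the Gaussian law is determined by its moments, and it is even by symmetry. Let $H_j$ be the monic Hermite polynomials for the standard normal law.

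Set aside four disjoint training batches of size $k\le n/8$, and call the remaining vertices $\mathcal T$. Assume that

$$\delta:=\Big(\frac{T\log T}{k}+\frac1T\Big)^{1/2}\to0.$$

1. Compute $\hat V$ from batch one and put $\hat P=M-\hat V\hat V^\top$. For every other vertex, define
$$\rho_i=\frac{\sqrt T}{|\hat PZ_i|},\qquad y_i=\rho_i\hat PZ_i,\qquad\hat a_i=\rho_i\hat V^\top Z_i.$$
Both $y_i$ and $\hat a_i$ are functions of $\tilde Z_i$.

2. Take a $\delta$-net of the unit sphere in the range of $\hat P$, with at most $(3/\delta)^T$ points. For each net point $b$, let $\hat\kappa(b)$ be the median of the means of $H_m(\langle b,y_i\rangle)$ over $\lceil16T\log T\rceil$ equal blocks of batch two. Choose $B^0\in\mathbb O_T$ and net points $b_1,\dots,b_T$ to minimize
$$\max_t\big\{|B^0_t-b_t|^2+|\hat\kappa(b_t)/\kappa-1|\big\}.$$

3. With $w_i=H_{m-1}(B^0y_i)$, use batch three to form
$$B=\frac1{\kappa k}\sum_iw_iy_i^\top1\{|w_i|\le\sqrt T/\delta\}.$$
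Take the $d+1$ left singular vectors of $B$ with the smallest singular values. Project each row of this matrix onto the ball of radius $\sqrt{(d+1)/T}$, and call the result $G$.

4. Put $f(y)=G^\top\eta(By)$. Let $\hat D$ be the average of the Jacobian $\nabla f(y_i)$ over batch four. For $i\in\mathcal T$, define
$$\hat h_i=f(y_i)-\hat Dy_i,\qquad\Gamma=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\hat h_i\hat a_i^\top.$$

### D.3 Analysis

We condition successively on the training batches, on events of probability tending to one. By Lemma 2(ii), we may assume that $\lambda:=s\theta\le\delta$.

For a fresh vertex we drop the index. Write $O_*(b)$ for a variable whose $L^q$ norm, conditional on $u$ and the preceding batches, is at most $C_qb(1+|u|)^{C_q}$ for every fixed $q$. We use Frobenius norms for matrices in this notation. Rosenthal's inequality gives $\langle b,N\rangle=O_*(|b|)$ for fixed $b$.

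We have $\hat PZ=\hat PN+\zeta$, where $\zeta=\hat PVa^\star$ and $|\zeta|\le\lambda|u|$. With high probability, all $\rho_i$ lie in $[1/2,2]$. We may thus replace $\rho$ by $\min(\rho,2)$ in the analysis, which preserves $|y|\le\sqrt T$.

Let $\rho^0$ and $y^0$ be the values of $\rho$ and $y$ when $\zeta$ is set to zero. Since $t\mapsto\min(2,t^{-1/2})$ is Lipschitz,

$$\rho-1=O_*(T^{-1/2}),\qquad\rho-\rho^0=O_*(\lambda/T),\qquad y-y^0=O_*(\lambda).\tag{9}$$

In particular, $\langle b,y\rangle=\langle b,\hat PN\rangle+O_*(\delta)$ for each fixed unit vector $b$.

**Lemma 5.** *With high probability, after a signed permutation of the rows of $B^0$ and an orthogonal change of basis for the columns of $G$,*

$$\|B-P\|\le C\delta,\qquad\|G-\bar V\|_F\le C\delta.$$

*The signed permutation does not affect $f$.*

*Proof.* The moment–cumulant formula and its derivative in $b$ give

$$\begin{aligned}\mathbb EH_m(\langle b,N\rangle)&=(m-1)!!\,(|b|^2-1)^{m/2}+\kappa\sum_tb_t^m,\\ \mathbb E[NH_{m-1}(\langle b,N\rangle)]&=(m-1)!!\,(|b|^2-1)^{m/2-1}b+\kappa b^{\circ(m-1)}.\end{aligned}\tag{10}$$

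*The initial basis.* By Chebyshev's and Hoeffding's inequalities, each median of means is within $C\delta$ of $\mathbb EH_m(\langle b,y\rangle)$, except with probability $e^{-2T\log T}$. A union bound, (9) and (10) give $\hat\kappa(b)=\kappa\sum_tb_t^m+O(\delta)$ throughout the net.

Let $e_t$ be the standard basis vectors. Since $|\hat Pe_t-e_t|=O(\delta)$, the choice $B^0=I$ shows that the minimum in step 2 is $O(\delta)$.

A unit vector with $\sum_tb_t^m\ge1-O(\delta)$ has $\max_tb_t^2\ge1-O(\delta)$. Each row of the minimizing $B^0$ is therefore within $O(\sqrt\delta)$ of a signed basis vector. Orthogonality forces the indices of these vectors to be distinct.

Because $H_{m-1}$ and $\eta$ are odd, a signed permutation of the rows of $B^0$ acts in the same way on $B$ and $G$, and leaves $f$ unchanged. We may thus assume that $B^0_{tt}=1-O(\delta)$.

*The mean of the refinement.* The matrix $L=B^0\hat P$ is a contraction with diagonal entries $1-O(\delta)$. The squared off-diagonal entries in each of its rows and columns sum to $O(\delta)$. Bounding the spectral norm by row and column sums gives $\|L^{\circ(m-1)}-I\|=O(\delta)$. By (10),

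$$\big\|\mathbb E[H_{m-1}(LN)(\hat PN)^\top]-\kappa P\big\|=O(\delta).\tag{11}$$

We next claim that for odd $j<m$ and unit $b$,

$$\mathbb E\langle b,(LN)^{\circ j}\rangle^2\le C.\tag{12}$$

Expand $\mathbb E(LN)_t^j(LN)_{t'}^j$ over partitions into cumulants. Only blocks of even size contribute. Since $j$ is odd, each contributing partition has a block that meets both groups of factors.

Such a block contributes a constant times the $(t,t')$ entry of $L^{\circ l}(L^{\circ l'})^\top$, for some $l,l'\ge1$. This matrix is a contraction, by the inequality $\|L_1\circ L_2\|\le\|L_1\|\|L_2\|$ for entrywise products. Every other block contributes a bounded factor depending only on $t$ or only on $t'$. Each partition thus contributes a matrix of bounded norm, which proves (12).

Now $B^0y=\rho(LN+B^0\zeta)$. Minkowski's inequality and $\sum_t|b_t||(B^0\zeta)_t|\le|\zeta|$ give

$$\langle b,(B^0y)^{\circ j}\rangle=\rho^j\big\{\langle b,(LN)^{\circ j}\rangle+O_*(\lambda)\big\}.$$

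It follows that $\|\mathbb Eww^\top\|\le C$. Testing against unit vectors and using (9), (11), (12) and Hölder's inequality also gives $\|\mathbb Ewy^\top-\kappa P\|=O(\delta)$.

Since $|w|=O_*(\sqrt T)$, the truncation in step 3 changes this mean by at most

$$\sup_{|b|=|b'|=1}\mathbb E\big[|\langle b,w\rangle|\,|\langle b',y\rangle|\,\delta|w|/\sqrt T\big]=O(\delta).$$

*Concentration.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that if independent centered $T\times T$ matrices $S_i$ have norm at most $L_0$, and $\sigma_0^2$ bounds both $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$, then

$$\Pr\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le2T\exp\Big(-\frac{x^2}{2\sigma_0^2+2L_0x/3}\Big).$$

Here we may take $L_0=2T/\delta$. We may take $\sigma_0^2=CkT$, because $\|\mathbb E|y|^2ww^\top\|$ and $\|\mathbb E|w|^2yy^\top\|$ are $O(T)$. With high probability, $B$ is therefore within

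$$C\Big(\sqrt{\frac{T\log T}{k}}+\frac{T\log T}{k\delta}\Big)\le C\delta$$

of its mean. This proves the first bound.

The Davis–Kahan theorem, applied to $BB^\top$ and $P$, gives the second bound before the rows are projected. Projection cannot increase the error, since each row of $\bar V$ has norm $\sqrt{(d+1)/T}$. ∎

**Lemma 6.** *In the bases of Appendix A and Lemma 5,*

$$\frac1n\sum_{i\in\mathcal T}\frac{|\hat a_i/\rho_i-a_i|^2+|\hat h_i/\rho_i-h_i|^2}{|u_i|^2}=O_P(\delta^2),\tag{13}$$

$$\Gamma=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}h_ia_i^\top+O_P\Big(\delta+\frac{\delta s}{\sqrt k}\Big).\tag{14}$$

*Proof. Step 1: expanding the features.* Put $\Lambda=\bar V^\top\operatorname{diag}\eta'(N)$. By (8), symmetry and Rosenthal's inequality,

$$\mathbb E\Lambda=0,\qquad\Lambda b=O_*(|b|/\sqrt T)\ \text{ for fixed }b,\qquad\Lambda N=O_*(1).\tag{15}$$

Let $E=B\hat P-P$, so that $\|E\|=O(\delta)$. Then

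$$By=N+EN+\Delta,\qquad\Delta=-\bar V\bar V^\top N+(\rho-1)N+O_*(\delta).$$

Thus $\Delta=O_*(1)$ and $\Lambda\Delta=O_*(\delta)$.

The rows of $G$ have norm $O(T^{-1/2})$, so $G^\top\operatorname{diag}\eta'(N+EN)=\Lambda+O_*(\delta)$. Taylor's theorem, whose remainder here is $O(|\Delta|^2/\sqrt T)$, gives

$$f(y)=G^\top\eta(N+EN)+O_*(\delta),\qquad\nabla f(y)=\Lambda+O_*(\delta).\tag{16}$$

The second identity also uses $\Lambda P=\Lambda+O_*(T^{-1/2})$. Both identities hold at $y^0$ as well.

The Jacobian $\nabla f$ is bounded and $CT^{-1/2}$-Lipschitz in Frobenius norm. Its batch average is within $O_P(k^{-1/2})=o_P(\delta/\sqrt T)$ of its mean. By (9), (15) and (16), with high probability,

$$\hat D=\mathbb E\nabla f(y^0)+O(\delta/\sqrt T),\qquad\hat D=O(\delta).\tag{17}$$

In particular, $\hat Dy=O_*(\delta)$.

*Step 2: mean square accuracy.* The function

$$\Phi(N)=G^\top\eta(N+EN)-\bar V^\top\eta(N)$$

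is odd, so it has mean zero. Its partial derivatives are

$$\partial_t\Phi=G_t\eta'(N_t+(EN)_t)-\bar V_t\eta'(N_t)+\chi_t,\qquad\chi_t=G^\top\operatorname{diag}\eta'(N+EN)Ee_t.$$

We have $\sum_t|\chi_t|^2\le C\delta^2$ and

$$|\partial_t\chi_t|\le CT^{-1/2}(|E_{tt}|+|Ee_t|^2)\le C\delta/\sqrt T.$$

Let $N^{t,x}$ be $N$ with coordinate $t$ replaced by $x$. The preceding bounds give

$$|\partial_t\Phi(N^{t,x})|\le b_t+C\delta T^{-1/2}|x-N_t|,$$

where

$$b_t=C|G_t-\bar V_t|+CT^{-1/2}|(EN)_t|+|\chi_t(N)|,\qquad\mathbb E\sum_tb_t^2\le C\delta^2.$$

For independent $x',x''\sim\mu$, also independent of $N$, the Efron–Stein inequality gives

$$\mathbb E|\Phi|^2\le\frac12\sum_t\mathbb E|\Phi(N^{t,x'})-\Phi(N^{t,x''})|^2\le C\delta^2.$$

Together with (16) and (17), this yields

$$\mathbb E[|\hat h-h|^2\mid u]\le C\delta^2(1+|u|)^C.\tag{18}$$

Also $\hat a/\rho-a=(\hat V^\top V-I)a^\star+(\hat V-V)^\top N=O_*(\delta)$. Equation (13) follows from (9), (18) and Markov's inequality, on the event that all $\rho_i\ge1/2$.

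*Step 3: the conditional bias.* In $\Gamma$, the features are multiplied by coefficients of size $s$, so we need a finer bound on their mean than (18) provides. Let $\tilde f(y)=f(y)-\hat Dy$. By symmetry, $\mathbb E[\rho^0\tilde f(y^0)]=0$.

Equations (15)–(17) give

$$\nabla\tilde f(y^0)\zeta=O_*(\delta\lambda),\qquad\nabla\tilde f(y^0)\hat PN=O_*(\delta\sqrt T).$$

We have $y-y^0=\rho\zeta+(\rho-\rho^0)\hat PN$. Using (9) and Taylor's theorem, with remainder $O_*(\lambda^2/\sqrt T)$, we obtain

$$\rho^0\{\tilde f(y)-\tilde f(y^0)\}=\nabla\tilde f(y^0)\zeta+O_*(\delta\lambda/\sqrt T).$$

By (17), the first term on the right has conditional mean $O(\delta\lambda|u|/\sqrt T)$. By (9) and (18), the remaining term $(\rho-\rho^0)\tilde f(y)$ has conditional $L^1$ norm at most $C\lambda(1+|u|)^C/T$. Therefore

$$|\mathbb E[\rho\hat h\mid u]|\le C\delta\lambda T^{-1/2}(1+|u|)^C.\tag{19}$$

*Step 4: the regression.* The difference $\hat h\hat a^\top-ha^\top$ equals $s(\rho\hat h-h)u^\top$ plus a term of $L^1$ norm $O(\delta)$. The first term has $L^2$ norm $O(s\delta)$, by (18), and mean $O(s\delta\lambda/\sqrt T)$, by (19).

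Averaging over the conditionally independent vertices in $\mathcal T$ gives an error of order

$$O_P\big(\delta+s\delta/\sqrt n+s\delta\lambda/\sqrt T\big).$$

Substituting $\lambda=O_P(\sqrt{T/k}+1/s)$ proves (14). ∎

## Appendix E. Proofs of the Main Results

**Proof of Theorem 1.** (a) Condition on $N$ and apply Lemma 3(iii) with $Q=-I$. Then $D=2\Xi$ and $\Upsilon(D)=2\Upsilon(\Xi)$, so

$$\inf_{\hat X}\mathbb E\ell(\hat X,X^\star)\ge\mathbb E\Upsilon(\Xi)-C\,\mathbb E\epsilon(\Xi).$$

Lemmas 2(i) and 3(ii) give

$$\mathbb E\ell(\hat X_0,X^\star)\le\mathbb E\Upsilon(\Xi)+C\,\mathbb E\epsilon(\Xi)+o(1/s).$$

The $\xi_i$ have second moments bounded below and fourth moments bounded above. Hence $\mathbb E\|\Xi\|_\circ\ge n^{-1}\sum_i\mathbb E|\xi_i|\ge c$.

By subgaussianity and independence, $\|\Xi\|_F\le C\sqrt n=o(s)$ except with probability $e^{-n}$. The exceptional event contributes $o(1)$ to $\mathbb E\|\Xi\|_F^2$. Thus $\mathbb E\epsilon(\Xi)=o(\mathbb E\|\Xi\|_\circ/s)$. By Lemma 3(i), all error terms above are $o(\mathbb E\Upsilon(\Xi))$.

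(b) Assume that $\Xi\ne0$, since otherwise there is nothing to prove. Let $t=\min\{1,c_1s/\|\Xi\|_F\}$ for a small constant $c_1$. Choose $Q$ to rotate $d/2$ orthogonal planes through a common angle, so that $I-Q^\top$ is $t$ times an orthogonal matrix.

Then $\|D\|_F=t\|\Xi\|_F\le c_1s$. For $\ell=\ell_2$, Lemma 3(i) and (iii) show that the loss capped at $b=2\|D\|_F/(s\sqrt n)$ has expectation at least $cb$. It therefore exceeds $cb/2$ with probability at least $c/2$. ∎

**Proof of Theorem 2.** (a) Lemma 2(ii) with $k=n$ gives $\theta\sqrt T=o_P(1)$ and $s\theta^2=o_P(1)$. By (4) and Lemma 1, the rows of $s(\hat X_0-X^\star)$ equal $J(u_i)\xi_i$, up to a mean square error of $o_P(1)$.

The law of large numbers gives

$$\frac1n\sum_i|J(u_i)\xi_i|^2\to(d-1)\mathbb E|u|^{-2},\qquad\frac1n\sum_ix_i(J(u_i)\xi_i)^\top\to0.$$

The first limit gives $\mathcal L\le1+o_P(1)$. For the reverse inequality, project $\hat X_0W-X^\star$ off the column space of $X^\star$. The norm of the result does not depend on $W$, and the second limit shows that the projection removes a negligible part of $\hat X_0-X^\star$.

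(b) This is Lemma 4.

(c) If $\tau=0$ or $\beta=0$, use $\hat X_0$. Otherwise run the procedure of Appendix D with

$$k=\lceil\alpha n\rceil,\qquad\alpha=(\log T/\gamma)^{1/4}+T^{-1/4}\to0.$$

Then $\delta^2=O(\alpha^3)$ and $s^2/k=O(1/\alpha)$, so the errors in (13) and (14) tend to zero.

For a $(d+1)\times d$ matrix $\hat\Theta$ specified below, output

$$\hat x_i=\phi(\hat a_i-\hat\Theta^\top\hat h_i),\qquad i\in\mathcal T.\tag{20}$$

For training vertices, output $\phi(\hat V^\top\tilde Z_i)$. By (3) and (4), these contribute $O_P(\alpha)$ to the relative loss. Our choices of $\hat\Theta$ are equivariant under changes of basis, so we may work in the bases of Lemma 6.

Let $U_0=[I_d,0]^\top$ and $g_i=U_0^\top h_i$. By (8), the vectors $g_i$ and $\xi_i-g_i$ are uncorrelated, with covariances $\beta'I$ and $(1-\beta')I$.

Suppose that $\hat\Theta=U_0\Theta+o_P(1)$, where $\Theta$ is a possibly random contraction. Divide the argument of $\phi$ in (20) by $\rho_i$. Then (13), Lemma 1 and the law of large numbers give

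$$\mathcal L\le1-\beta'+\beta'\operatorname{tr}\big[\Omega(I-\Theta)^\top(I-\Theta)\big]+o_P(1),\qquad\Omega=\frac{\mathbb EJ(u)^2}{\operatorname{tr}\mathbb EJ(u)^2}.\tag{21}$$

The dependence of $\Theta$ on the data causes no difficulty, since the empirical loss is, to first order, a quadratic polynomial in $\Theta$ whose coefficients converge.

If $\tau=\infty$, take $\hat\Theta=\Gamma/\beta'$. By (14), it converges to $U_0$, so $\limsup\mathbb E\mathcal L\le1-\beta'$.

If $0<\tau<\infty$, we first identify the feature that corresponds to the constant time series. Let $b\in\mathbb R^{d+1}$ be a unit vector minimizing $\sum_t|(Gb)_t^2-1/T|$. Lemma 5 and comparison with $e_{d+1}$ give

$$\sum_t|(\bar Vb)_t^2-1/T|=O(\delta).$$

Let $c_j$ be the coefficient of $e^{2\pi\mathrm i\omega_jt/T}$ in $\sqrt T\bar Vb$. By nonresonance, the coefficient of $T(\bar Vb)^{\circ2}-\mathbf 1$ at frequency $2\omega_j$ is $c_j^2$. Thus $|c_j|^2=O(\delta)$ for every $j$, and $b$ is within $o_P(1)$ of $\pm e_{d+1}$.

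Let the columns of $U$ be an orthonormal basis of $b^\perp$, and take

$$\hat\Theta=U\,\Psi\Big(\frac{nd}{s^2}U^\top\Gamma\Big).$$

This does not depend on the choice of basis, so we may suppose that $U\to U_0$. By (14) and the central limit theorem, $\Gamma$ is tight, and with $t=\beta'\tau$,

$$\frac{nd}{s^2}U^\top\Gamma=\frac{nd}{s^2}\Big(\beta'I+\frac s{|\mathcal T|}\sum_{i\in\mathcal T}g_iu_i^\top\Big)+o_P(1)\ \Rightarrow\ td\,I+\sqrt{td}\,\mathsf G.$$

Thus (21) holds with $\Theta\Rightarrow\Psi(td\,I+\sqrt{td}\,\mathsf G)$. The limiting law is invariant under orthogonal conjugation. By (2), the limiting mean of $(I-\Theta)^\top(I-\Theta)$ is therefore $(1-q_d(t))I$.

Since $\operatorname{tr}\Omega=1$ and $\mathcal L$ is bounded,

$$\limsup\mathbb E\mathcal L\le1-\beta'q_d(\beta'\tau).$$

In both cases, taking $\beta'$ close enough to $\beta$ proves (c).

(d) The lower bound is in Lemma 4. If $\beta=0$, part (a) gives the upper bound. Otherwise use $\hat x_i=\phi(V^\top Z_i-V^\top\eta(PZ_i))$.

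Since $PZ_i=N_i-\bar V\bar V^\top N_i$, Taylor's theorem and (15) give $V^\top\eta(PZ_i)=V^\top\eta(N_i)+O_*(T^{-1/2})$. Lemma 1 bounds the limiting risk by $1-\beta'$. Let $\beta'\to\beta$. ∎

**Proof of Theorem 3.** With high probability $\|\Xi\|_F^2\ge n$, so Theorem 1(b) gives the lower bound. If $n\le\gamma T$, the argument for Theorem 2(a) gives $\ell_2(\hat X_0,X^\star)=O_P(1/s)$, as required.

Now let $\gamma T<n\le\gamma T^2$. Run the procedure with $k=\lfloor n/8\rfloor$ and the choice of $\eta$ for finitely supported noise. Then $\xi_i=U_0^\top h_i$ exactly. Moreover, $\delta=O(s/\sqrt n)$, because $\log T=o(\gamma)$ and $1/T\le s^2/n$.

By (14), $\Gamma=U_0+O_P(s/\sqrt n)$. Use (20) with $\hat\Theta=\Gamma$. Equations (3) and (13) give

$$\frac1n\sum_{i\in\mathcal T}|\hat x_i-x_i|^2\le\frac{C}{s^2}\Big(\|\Gamma-U_0\|^2\,\frac1n\sum_i\frac{|h_i|^2}{|u_i|^2}+O_P(\delta^2)\Big)=O_P(1/n).$$

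To embed the training vertices, repeat the procedure with a disjoint training set, obtaining a second basis $\hat V'$. Multiply the outputs of this second run by $\hat V^\top\hat V'$ to put them in the coordinates of the first. In the bases of the analysis, this matrix is $I+O_P((n\gamma)^{-1/2}+s^{-2})=I+O_P(n^{-1/2})$, by Lemma 2(ii). The combined estimator has $\ell_2(\hat X,X^\star)=O_P(n^{-1/2})$. ∎
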